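# The cost of a contrastive meta-gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive meta-learning estimates a meta-gradient by comparing nudged runs of a learner that it treats as a black box. Higher-order finite differences tolerate inexact learning better, but they need more runs. We determine when this trade pays off. Our learner shrinks its distance to the minimizer by a factor $q\in[1/2,1)$ per call, down to a precision $\delta$. A rule accesses the task only through $T$ such calls and through partial derivatives in the meta-parameters. For smooth problems in high dimension and $\delta=0$, the best worst-case error is of order $q^{T/3}$ with nonnegative nudging and $q^{2T/5}$ with nudging of both signs. Two warm-started phases attain these rates. No adaptive randomized rule improves on them, even for well-conditioned quadratic losses. For $\delta>0$ and any fixed multiple of the cost of one training run, we find the optimal error up to a logarithmic factor. In particular, error $\delta^{1-1/k}$, for $k\ge3$, costs $(k+1)/2$ runs with nonnegative nudging, and negative nudging saves $1/k$ of a run.

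## 1 Introduction

A system that can learn can also be made to meta-learn. Zucchet et al. [1] showed that it is enough to learn a task, learn it again with a small multiple $\beta$ of the evaluation loss added, and compare the outcomes. Their guarantee asks only that the learner come close to the two minimizers. This makes the rule attractive for brains and physical devices, whose learning dynamics cannot be inspected or replayed.

The guarantee is weaker than that of implicit differentiation. Solutions of accuracy $\delta$ give a meta-gradient error of order $\sqrt\delta$ [1, Corollary 1], where implicit methods give $\delta$ [6, 7]. The usual remedy is a finite difference of higher order [3–5]. On smooth problems, $k$ phases bring the error down to $\delta^{1-1/k}$, which seems to close the gap.

This comparison ignores the time spent learning. Every phase takes time, but a phase can also start from what earlier phases have found. The division of a step budget between two phases was studied experimentally in [1]. We ask what the best use of that budget is, among all rules that drive a linearly convergent learner from outside.

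We obtain three answers, each for the worst case over high-dimensional problems and over learners with a given rate.

1. If time is the only limit, two phases are optimal up to a constant factor. Among rules with $\beta\ge0$, the rule of [1] cannot be improved when two thirds of its budget go to the first phase. With both signs available and smoother losses, the symmetric difference is optimal.
2. If precision is also limited, more phases help. We give a rule that roughly halves the cost of a high-order formula, and prove that its error exponent is optimal at every budget. No fixed number of training runs gives error $O(\delta)$.
3. Under the assumptions of [1] alone, negative nudging does not help either. The original rule then attains the optimal error $\max(q^{T/3},\sqrt\delta)$.

## 2 Background and problem setup

**Problem setup.** We fix a task and meta-parameters $\theta$, and write
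$$\mathcal L(\phi,\theta,\beta)=L^{\rm learn}(\phi,\theta)+\beta L^{\rm eval}(\phi,\theta),\qquad \phi^*_\beta=\arg\min_{\phi\in\mathbb R^d}\mathcal L(\phi,\theta,\beta).$$
For twice continuously differentiable losses with an invertible learning Hessian, the equilibrium propagation theorem [2; 1, Theorem S1] gives the meta-gradient as
$$\nabla_\theta=f'(0),\qquad f(\beta):=\partial_\theta\mathcal L(\phi^*_\beta,\theta,\beta).\tag{1}$$

Let $q\in[1/2,1)$ and $\delta\in[0,1)$. A *$(q,\delta)$-learner* answers a call $(\beta,\phi)$ with a point $\phi^+$ such that
$$\|\phi^+-\phi^*_\beta\|\le\max\big(q\|\phi-\phi^*_\beta\|,\ \delta\big).\tag{2}$$
It may be random and may depend on the task in any way.

A *rule* makes $T\ge1$ calls and outputs an estimate $\widehat\nabla$. It may choose each nudging strength and starting point adaptively and at random. Memory, computation and evaluations of $\partial_\theta\mathcal L$ are free, and the rule has no other access to the task. It is *positive* if it uses only $\beta\ge0$, and *signed* if it may also use negative values.

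**Review of upper bounds.** Symmetric differences for equilibrium propagation appear in [3], and formulas with more points in [4, 5]. The error of implicit differentiation is linear in the errors of two solves, one for the task and one for a linear system [6, 7]. If both solvers satisfy (2), it reaches $O(\max(q^{T/2},\delta))$. It needs Hessian-vector products, so it is not a rule in our sense.

**Review of lower bounds.** The closest results concern bilevel optimization with gradient noise of fixed variance. The optimal sample complexity there is $\epsilon^{-4-2/p}$ at smoothness order $p$ [8, 9]; see also [10] for $p=1$. In that model accuracy has a polynomial price, and every additional order of differencing pays off. Under (2) the price is logarithmic, and those bounds do not apply. Scieur et al. [11] show that differentiating through a first-order method is at least as hard as optimizing. We know of no earlier lower bound that determines the convergence rate of contrastive rules.

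## 3 Contrastive meta-learning with extrapolated warm starts

Our upper bounds all use one procedure. Choose nudging strengths $\beta_1,\dots,\beta_n$, and start the first phase at zero. Start phase $j$ at the value at $\beta_j$ of the polynomial that interpolates the earlier outcomes $\hat\phi_1,\dots,\hat\phi_{j-1}$. Finally, output
$$\widehat\nabla=\sum_{j=1}^n\ell_j'(0)\,\partial_\theta\mathcal L(\hat\phi_j,\theta,\beta_j),\tag{3}$$
where the $\ell_j$ are the Lagrange polynomials of the nodes.

The starting points are the predictors of numerical continuation [12]. Each synapse can compute its own from its stored values. With nodes $0,\beta$, the procedure is the rule of [1] with an ordinary warm start. With nodes $\pm\beta$, it is the symmetric difference without a separate free phase.

## 4 Models

### 4.1 Complex synapses

Our hard problems belong to the synaptic model of [1], with unit attraction strength and meta-parameter $\omega$:
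$$L^{\rm learn}(\phi,\omega)=l^{\rm learn}(\phi)+\tfrac12\|\phi-\omega\|^2=F(\phi)-\langle\omega,\phi\rangle+\tfrac12\|\omega\|^2.$$
The evaluation loss does not depend on $\omega$, and we want the meta-gradient at $\omega=0$. The readout $\partial_\omega\mathcal L=\omega-\phi$ is the same function for every task. By (1), $\nabla_\omega=-\mathrm d_\beta\phi^*_\beta|_{\beta=0}$.

We call such a problem *standard* if $F$ and $L^{\rm eval}$ have Hessians between $I$ and $3I$ and minimizers of norm at most 3. The augmented loss is then strongly convex for all $\beta>-1/3$. This is the range allowed to signed rules.

### 4.2 Noisy relaxation

Our main lower bounds use a memoryless learner whose update law is known to the rule:
$$\phi^+=\phi-(1-p^2)\,g+p\sqrt{1-p^2}\,\|g\|\,\xi.\tag{4}$$
Here $\xi$ is a fresh uniform unit vector orthogonal to $g$, and $\phi^+=\phi$ if $g=0$. The *isotropic learner* takes
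$$g=\phi-\phi^*_\beta,\qquad p=\min\{1,\max(q,\delta/\|g\|)\}.$$
Its new error has norm exactly $p\|g\|$, so it satisfies (2). If $g$ is instead a multiple of $\nabla_\phi\mathcal L$, then (4) is gradient descent with noise proportional to the gradient.

## 5 Theoretical analyses

Section S1 gives the formal statements.

### 5.1 Two phases are optimal when time is the only limit

**Theorem 1 (informal).** *For $\delta=0$, the best worst-case error on smooth high-dimensional problems is of order $q^{T/3}$ for positive rules and $q^{2T/5}$ for signed rules. Two phases attain it. The lower bounds hold on standard quadratic problems.*

A digit of the meta-gradient therefore costs three digits of learning, or two and a half with negative nudging. The optimal rules split their calls in the ratios $2:1$ and $3:2$.

### 5.2 Each further order costs about half a training run

For $\delta>0$, call $\log\delta/\log q$ calls one *run*. This is the time needed to learn from unit distance to full precision. A budget of $T$ calls equals $t$ runs, where $q^T=\delta^t$. For $k\ge3$, put
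$$N_k=\begin{cases}k(k-1)/2&\text{for positive rules,}\\ k(k-1)/2+1&\text{for signed rules,}\end{cases}\qquad t_k=k-\frac{N_k}{k}.$$
Let $\zeta$ be the piecewise linear function through $(0,0)$ and the points $(t_k,1-1/k)$.

**Theorem 2 (informal).** *For a fixed number $t$ of runs, the best worst-case error on sufficiently smooth high-dimensional problems is $\delta^{\zeta(t)}$, up to a factor of order $\sqrt{1+\log(1/\delta)}$. The lower bound holds on standard quadratic problems.*

| Target error | $\delta^{1/2}$ | $\delta^{2/3}$ | $\delta^{3/4}$ | $\delta^{1-1/k}$, $k\ge3$ |
|---|---|---|---|---|
| Runs, positive rules | $3/2$ | $2$ | $5/2$ | $(k+1)/2$ |
| Runs, signed rules | $5/4$ | $5/3$ | $9/4$ | $(k+1)/2-1/k$ |

A one-sided $k$-point formula with cold starts takes $k$ runs. With two runs, which give implicit differentiation an error $O(\delta)$, the best contrastive exponents are $2/3$ and $5/7$.

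### 5.3 The bounds survive changes to the model

**Theorem 3 (informal).** *The following hold in high dimension.*

- *(a) Under the assumptions of [1], the best worst-case error of signed rules is of order $\max(q^{T/3},\sqrt\delta)$.*
- *(b) On smooth nonquadratic problems, the signed lower bounds hold even if the rule changes $\omega$ at every call.*
- *(c) Up to a factor polynomial in $T\log(1/q)$, the lower bounds of Theorem 1 hold when the learner is gradient descent with relative noise.*

## 6 Discussion

The lower bounds rest on an accounting of information. A call to the learner (4) multiplies the determinant of a precision matrix by at most $q^{-2}$, wherever the call starts. That matrix is essentially the moment matrix of the nudging strengths used so far. An inequality for orthogonal polynomials then shows that its determinant must be large before it fixes a derivative at zero. Hiding a problem in a random frame is standard in oracle complexity [13], and determinants as a measure of information are familiar from Gaussian process design [14]. Their application to warm-started learners and the inequality of Lemma 3 are, to our knowledge, new.

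Our bounds concern a single meta-gradient, and they need a dimension of order $T^4$. They do not cover work shared across meta-updates, direct access to exact gradients in $\phi$, or complex nudging [17]. A particular deterministic learner may also do better, because its errors can cancel between phases. To improve on our rates within the contrastive interface, a rule must use something about its learner beyond the convergence guarantee (2).

## References

[1] N. Zucchet, S. Schug, J. von Oswald, D. Zhao, J. Sacramento. A contrastive rule for meta-learning. NeurIPS, 2022. arXiv:2104.01677.

[2] B. Scellier, Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. Front. Comput. Neurosci., 2017.

[3] A. Laborieux et al. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. arXiv:2101.05536.

[4] N. Zucchet, J. Sacramento. Beyond backpropagation: bilevel optimization through implicit differentiation and equilibrium propagation. arXiv:2205.03076.

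[5] L. Chen, J. Li, E. M. Chayti, J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937.

[6] F. Pedregosa. Hyperparameter optimization with approximate gradient. ICML, 2016.

[7] R. Grazzi, L. Franceschi, M. Pontil, S. Salzo. On the iteration complexity of hypergradient computation. ICML, 2020.

[8] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[9] W. Wu et al. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638.

[10] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[11] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271.

[12] E. Allgower, K. Georg. *Numerical Continuation Methods*. Springer, 1990.

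[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[14] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[15] G. Szegő. *Orthogonal Polynomials*, Chapter III. AMS, 1939.

[16] J. Moré, S. Wild. Do you trust derivatives or differences? Preprint ANL/MCS-P2067-0312, 2012.

[17] A. Laborieux, F. Zenke. Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. NeurIPS, 2022.

# Supplementary Materials

## S1 Theoretical results

**Assumption 1 (order $K$, constant $M$).** Let $J=[0,1/4]$ for positive rules and $J=[-1/4,1/4]$ for signed rules. Identity (1) holds. On $J$, the maps $\beta\mapsto\phi^*_\beta$ and $f$ are $C^K$, with derivatives of orders $0,\dots,K$ bounded by $M$. For $\beta\in J$, the map $\partial_\theta\mathcal L$ is $M$-Lipschitz in $\phi$.

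The assumptions of [1] imply order 2 on $[0,1/4]$, by Lemmas 2–4 there. Standard quadratic problems satisfy every order $K$, with $M$ depending only on $K$. More generally, for a standard problem the implicit function theorem bounds $M$ in terms of the derivatives of the losses up to order $K+1$.

We say that a class of problems *forces error $\epsilon$* if, for every rule, some problem in the class and some $(q,\delta)$-learner give $\|\widehat\nabla-\nabla_\theta\|\ge\epsilon$ with probability at least $1/2$. The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $K$, $M$ and $\gamma$ where these appear. They never depend on $q$, $\delta$, $T$ or $d$. All lower bounds assume $d\ge CT^4$.

**Theorem 1 (formal).** *Let $\delta=0$.*

- *Under Assumption 1 of order 2, a positive two-phase rule has error at most $Cq^{T/3}$.*
- *Under Assumption 1 of order 3, a signed two-phase rule has error at most $Cq^{2T/5}$.*
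- *Standard quadratic problems force error $cq^{T/3}$ for positive rules and $cq^{2T/5}$ for signed rules.*

**Theorem 2 (formal).** *Let $\delta>0$, $K\ge3$ and $q^T=\delta^t$ with $t\le t_K$. For either type of rule, some rule has error at most $C\delta^{\zeta(t)}$ under Assumption 1 of order $K$. Standard quadratic problems force error $c\,\delta^{\zeta(t)}/\sqrt{1+\log(1/\delta)}$.*

**Theorem 3 (formal).**

*(a) Standard $C^\infty$ problems whose third derivatives are bounded by an absolute constant force error $c\max(q^{T/3},\sqrt\delta)$ for signed rules. Under Assumption 1 of order 2, a positive two-phase rule has error at most $C\max(q^{T/3},\sqrt\delta)$.*

*(b) Let each call also specify $\omega$, with (2) referring to the minimizer at $(\beta,\omega)$. The signed lower bounds of Theorems 1 and 2 then hold on standard $C^\infty$ problems whose derivatives of each order $j\ge2$ are bounded in terms of $j$ and $K$.*

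*(c) Let $0<\gamma\le1/2$, and let the learner be (4) with $p=q$ and $g=\nabla_\phi\mathcal L/(2+\beta)$. There is a family of standard quadratic problems on which this learner contracts in root mean square by the factor $\sqrt{q^2+\gamma^2(1-q^2)}$. Against it, the lower bounds of Theorem 1 hold after division by $(1+T\log(1/q))^2$.*

We use three lemmas, which are proved in Section S4. The first bounds the cost of extrapolated phases.

**Lemma 1.** *Suppose Assumption 1 holds with $K\ge n$. Let $0<r\le1$, and let $\delta_*>0$ satisfy $\delta\le\delta_*\le r^{n-1}$. Take $n$ nodes in $J$ of size $O(r)$ with pairwise distances $\gtrsim r$. The procedure of Section 3 finds all $n$ minimizers to accuracy $O(\delta_*)$ using $T'$ calls, where*
$$q^{T'}\ge\delta_*^{\,n}\,r^{-n(n-1)/2}.$$

The second limits what any rule can learn. Fix a unit vector $u_*$. Draw $U$ uniformly among the $d\times m$ matrices with orthonormal columns orthogonal to $u_*$. We allow calls $(\beta,\omega,\phi)$, with $\omega=0$ except in Theorem 3(b).

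**Lemma 2.** *Let calls be answered by (4), where $g$ and $p\in[q,1]$ are functions of $(U,\beta,\omega,\phi)$. Assume that:*

- *$g+Ua\in\operatorname{span}(u_*,\omega,\phi)$ for a vector $a\in\mathbb R^m$ associated with the call;*
- *if an orthogonal map $O$ fixes $u_*,\omega,\phi$, then replacing $U$ by $OU$ replaces $g$ by $Og$ and preserves $p$.*

*Let $d\ge CmT^4$. For any rule, with probability at least $1/2$ there are weights*
$$0\le w_i\le\frac{1-p_i^2}{p_i^2\|g_i\|^2}\qquad(w_i=0\text{ if }g_i=0)$$
*such that $Q=I+\sum_{i=1}^Tw_ia_ia_i^\top$ satisfies $\det Q\le q^{-2T}$ and*
$$\operatorname{dist}\big(Ub,\operatorname{span}(u_*,\widehat\nabla)\big)^2\ge\tfrac12\,b^\top Q^{-1}b\qquad\text{for all }b\in\mathbb R^m.$$

The third says how large the determinant has to be.

**Lemma 3.** *Let $k\ge3$, and let $\nu$ be a finite measure on $[-1,1]$ with infinite support. Let $h_j$ be the squared norm of its monic orthogonal polynomial of degree $j$. Suppose that $|P'(0)|\le\varepsilon\|P\|_{L^2(\nu)}$ for all polynomials $P$ of degree at most $k$. Then*
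$$\prod_{j=0}^{k-1}h_j\ge c_k\,h_0^k\,(\varepsilon^2h_0)^{-N},$$
*with $N=k(k-1)/2+1$. If $\nu$ is supported in $[0,1]$, the bound holds with $N=k(k-1)/2$.*

## S2 Proof of the upper bounds

Put $\Omega(\beta)=\prod_j(\beta-\beta_j)$. The interpolation error of $f$ is $f[\beta_1,\dots,\beta_n,\beta]\,\Omega(\beta)$, and divided differences of order $j\le K$ have norm at most $M/j!$. With exact minimizers, the error of (3) is therefore:

- $O(|\Omega'(0)|)$ if $\Omega(0)=0$ and $K\ge n$;
- $O(|\Omega(0)|)$ if $\Omega'(0)=0$ and $K\ge n+1$.

Inexact minimizers add at most $M\sum_j|\ell_j'(0)|\,\|\hat\phi_j-\phi^*_{\beta_j}\|$.

For the positive nodes $\beta_j=(j-1)r/(4n)$, Lemma 1 thus gives error
$$O(r^{n-1}+\delta_*/r).\tag{S1}$$
For the two nodes $\pm r/4$, it gives error $O(r^2+\delta_*/r)$.

**Two positive phases.** Take $n=2$, $r=\max(q^{T/3},\sqrt\delta)$ and $\delta_*=r^2$. Then $q^{T'}\ge r^3\ge q^T$, so $T'\le T$, and the error is $O(r)$. This proves the positive upper bounds of Theorems 1 and 3(a).

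**Two signed phases.** Take the nodes $\pm r/4$, with $r=q^{T/5}$ and $\delta_*=r^3$. Then $q^{T'}\ge r^5=q^T$ and the error is $O(r^2)$. The choice is admissible when $\delta\le q^{3T/5}$. This proves the signed upper bound of Theorem 1, and that of Theorem 2 for $t\le t_3=5/3$.

**Three positive phases.** For $t\le t_3=2$, take $n=3$, $r=q^{T/6}$ and $\delta_*=r^3\ge\delta$. Then $q^{T'}\ge r^6=q^T$, and the error is $O(r^2)=O(\delta^{t/3})$.

**Larger budgets.** Let $t\in[t_{k-1},t_k]$ with $4\le k\le K$, and put $r=\delta^{(k-t)/N_k}$. For both types of rule, the exponent equals $1/(k-1)$ at the left endpoint and $1/k$ at the right. Hence
$$r^k\le\delta\le r^{k-1},\qquad q^T=\delta^kr^{-N_k},\qquad\delta^{\zeta(t)}=\delta/r.\tag{S2}$$
For positive rules, take $n=k$ and $\delta_*=\delta$. Lemma 1 gives $T'\le T$, and (S1) gives error $O(\delta/r)$.

For signed rules, we use $n=k-2$ nodes near zero and one node farther away. Put $X=\delta/r^{n+1}$, which lies in $[r,1]$, and define
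$$\beta_j=\frac{r}{4(j+1)}\quad(1\le j<n),\qquad\beta_{n+1}=\frac X4,\qquad\frac1{\beta_n}=-\sum_{j\ne n}\frac1{\beta_j}.$$
The first $n$ nodes have sizes and pairwise distances of order $r$. They lie at distance of order $X$ from the last node.

Since $\sum_j1/\beta_j=0$, we have $\Omega'(0)=0$. The error with exact minimizers is thus $O(r^nX)=O(\delta/r)$. The same relation gives $\ell_j'(0)=\ell_j(0)/\beta_j$, so
$$|\ell_j'(0)|\lesssim1/r\quad(j\le n),\qquad|\ell_{n+1}'(0)|\lesssim r^n/X^{n+1}.$$

Solve the first $n$ phases by Lemma 1 with $\delta_*=\delta$. They contribute $O(\delta/r)$ to the error. The extrapolated start of the last phase has error
$$O\big(X^n+\delta(X/r)^{n-1}\big)=O(X^n).$$
Run this phase for $\lfloor\log X^2/\log q\rfloor$ calls. Since $\delta=Xr^{n+1}\le X^{n+2}$, its final error is $O(X^{n+2})$. It therefore contributes $O(r^nX)=O(\delta/r)$.

The total number $T''$ of calls satisfies
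$$q^{T''}\ge\delta^nr^{-n(n-1)/2}X^2=\delta^kr^{-N_k}=q^T,$$
so the rule is within budget. ∎

## S3 Proof of the lower bounds

We prove each bound for a random $U$. Averaging then gives a fixed $U$ for which it holds with probability at least $1/2$.

### S3.1 Reduction to a moment matrix

Let $v(x)=(1,x,\dots,x^{m-1})^\top$. Suppose that Lemma 2 applies with
$$a_i=\alpha_iBv(x_i),\qquad x_i\in[-1,1],\qquad|\alpha_i|\lesssim1,$$
where $B$ is a fixed invertible matrix. Suppose also that the meta-gradient is a fixed nonzero multiple of $UBv'(0)$, up to a multiple of $u_*$.

On the event of Lemma 2, let $\nu$ be Lebesgue measure on $[0,1]$ plus a point mass $w_i\alpha_i^2$ at each $x_i$. Put
$$H=\int vv^\top\mathrm d\nu,\qquad\varepsilon^2=v'(0)^\top H^{-1}v'(0).$$
By Cauchy–Schwarz, $|P'(0)|\le\varepsilon\|P\|_{L^2(\nu)}$ for every linear combination $P$ of the entries of $v$.

Each of $H$ and $B^{-1}QB^{-\top}$ equals $\sum_iw_i\alpha_i^2v(x_i)v(x_i)^\top$ plus a fixed positive definite matrix. They are therefore comparable, up to constants, in the positive semidefinite order. Let $h_0,\dots,h_{m-1}$ be the squared norms obtained by Gram–Schmidt orthogonalization of the entries of $v$ in $L^2(\nu)$. Lemma 2 gives
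$$\|\widehat\nabla-\nabla_\omega\|\gtrsim\varepsilon,\qquad\prod_{j<m}h_j=\det H\lesssim q^{-2T},\qquad h_j\gtrsim1.\tag{S3}$$
The last bound holds because $\nu$ dominates Lebesgue measure on $[0,1]$. Taking $P$ to be the monic orthogonal polynomial of degree one also gives $h_1\ge\varepsilon^{-2}$.

### S3.2 Proof of Theorems 1 and 2

Let $m\ge4$, $\gamma=1/2$ and $\Gamma=\operatorname{diag}(\gamma j/m)_{j=1}^m$. Define the standard quadratic problem
$$F(\phi)=\tfrac12\phi^\top(2I+U\Gamma U^\top)\phi-m^{-1/2}\langle U\mathbf 1,\phi\rangle,\qquad L^{\rm eval}(\phi)=\tfrac12\|\phi\|^2.\tag{S4}$$
Put $A_j=2+\gamma j/m$. The minimizer is $\phi^*_\beta=Ua(\beta)$, where the $j$th entry of $a(\beta)$ is $m^{-1/2}/(A_j+\beta)$. The isotropic learner satisfies the hypotheses of Lemma 2 with $a=a(\beta)$.

We now change variables. Set
$$\kappa=\frac{m-1}{\sum_j1/A_j}\in[3/2,3],\qquad x=\frac\beta{\kappa+\beta},\qquad\alpha(\beta)=\frac{(\kappa+\beta)^{m-1}}{\prod_j(A_j+\beta)}.$$
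For $\beta>-1/3$, we have $|x|<1$ and $\alpha$ is bounded. Moreover, $x\ge0$ when $\beta\ge0$.

Consider the rational functions with denominator $\prod_j(A_j+\beta)$ and numerator of degree less than $m$. The entries of $a(\beta)$ form a basis of this space, and so do the entries of $\alpha(\beta)v(x)$. Hence $a(\beta)=\alpha(\beta)Bv(x)$ for a fixed invertible $B$. The choice of $\kappa$ makes $\alpha'(0)=0$, so
$$\nabla_\omega=-\alpha(0)\kappa^{-1}UBv'(0).$$
Thus (S3) holds. For positive rules, $\nu$ is supported in $[0,1]$.

**Theorem 1.** Take $m=4$ and apply Lemma 3 with $k=3$. For positive rules it gives $\det H\gtrsim\varepsilon^{-6}$, so $\varepsilon\gtrsim q^{T/3}$.

For signed rules it gives $\det H\gtrsim\varepsilon^{-8}/h_0$. We also have $\det H\gtrsim h_0h_1\ge h_0\varepsilon^{-2}$. Multiplying these bounds and taking a square root yields $\det H\gtrsim\varepsilon^{-5}$. Hence $\varepsilon\gtrsim q^{2T/5}$. ∎

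**Theorem 2.** A $(q,0)$-learner is also a $(q,\delta)$-learner, so Theorem 1 covers $t\le t_3$. For $t\in[t_{k-1},t_k]$ with $k\ge4$, take $m=k+1$.

The isotropic learner has $p_i\|g_i\|\ge\delta$ whenever $p_i<1$. Therefore
$$\sum_iw_i\le\frac{T(1-q^2)}{\delta^2}\le\frac{2t\log(1/\delta)}{\delta^2}.$$
It follows that $h_0\lesssim\Lambda/\delta^2$, where $\Lambda=1+\log(1/\delta)$. Since $N_k\ge k$, Lemma 3 and (S3) give
$$\varepsilon^{2N_k}\gtrsim q^{2T}h_0^{k-N_k}\gtrsim\delta^{2t}(\delta^2/\Lambda)^{N_k-k}.$$
So $\varepsilon\gtrsim\delta^{1-(k-t)/N_k}/\sqrt\Lambda$. By (S2), this equals $\delta^{\zeta(t)}/\sqrt\Lambda$. ∎

### S3.3 Proof of Theorem 3

**Part (a).** Take $m=3$, and call the columns of $U$ $u_0,u_1,u_2$. Let $Y:\mathbb R\to\mathbb R$ be smooth, with $Y(0)=0$, $3/4\le Y'\le2$ and $|Y''|\le1$. Define $\Psi$ by $\Psi'(y)=2Y^{-1}(y)-2y$, and put
$$F(\phi)=\|\phi-u_0\|^2+\Psi(\langle u_2,\phi\rangle),\qquad L^{\rm eval}(\phi)=F(\phi)-2\langle u_1+u_2,\phi\rangle.$$
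The curvature is $2/Y'$ along $u_2$ and 2 in the other directions. The problem is thus standard, with bounded third derivatives, and it satisfies the assumptions of [1]. With $x=\beta/(1+\beta)\in(-1/2,1)$, its minimizer is
$$\phi^*_\beta=u_0+xu_1+Y(x)u_2.$$

For $\delta>0$, the bound $\sqrt\delta$ is the classical limit of numerical differentiation (see, e.g., [16]). Compare $Y(x)=x$ with $Y(x)=x+(\delta/4)\sin(x/\sqrt\delta)$. A learner that returns the minimizers of the first problem satisfies (2) for both. The meta-gradients differ by $\sqrt\delta/4$. On one of the two problems, the error is therefore at least $\sqrt\delta/8$ with probability at least $1/2$.

For the bound $q^{T/3}$, let $0<\eta\le1$ and put $\psi(x)=x\sqrt{x^2+\eta^2}$ on $[-1,1]$. Extend $\psi$ smoothly to $\mathbb R$ with $0\le\psi'\le4$ and $|\psi''|\le3$. Take $Y=x+\psi/4$ and the isotropic learner with $\delta=0$.

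Section S3.1 applies with $v=(1,x,\psi)^\top$. Its constants are uniform in $\eta$, because the Gram matrix of $v$ on $[0,1]$ is continuous and positive definite for $\eta\in[0,1]$.

Let $s$ be the slope of the least-squares line of $\psi$ in $L^2(\nu)$. Let $X,X'$ be independent with law $\nu/h_0$, so that their variance is $h_1/h_0$. Since $\psi'(x)\ge|x|$ on $[-1,1]$,
$$s=\frac{\mathbb E[(\psi(X)-\psi(X'))(X-X')]}{\mathbb E(X-X')^2}\ge\frac{\mathbb E|X-X'|^3}{4\,\mathbb E(X-X')^2}\ge\sqrt{\frac{h_1}{8h_0}}.$$
By (S3), the right side is $\gtrsim q^T$. We can therefore fix $\eta=cq^T$ in advance so that $\eta\le s/2$.

The least-squares residual has squared norm $h_2$ and derivative $\eta-s$ at zero. Thus $\varepsilon^2h_2\ge h_1/(32h_0)$, and
$$q^{-2T}\gtrsim h_0h_1h_2\ge\frac{h_1^2}{32\varepsilon^2}\ge\frac{\varepsilon^{-6}}{32}.$$
This gives $\varepsilon\gtrsim q^{T/3}$. ∎

**Part (b).** We return to the monomial vector $v$ and put $b(x)=e^{-x/2}v(x)$. Fix a smooth function $\chi$ that equals 1 near zero and vanishes on $[1,\infty)$. Define
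$$G(z)=\tfrac14\|z\|^2+c\,\chi(\|z\|^2)\,\big\langle z,Ub(\langle u_*,z\rangle)\big\rangle.$$
Every derivative of the second term is bounded independently of $d$. For small $c$, we have $I/3\preceq\nabla^2G\preceq I$. Let $F$ be the convex conjugate of $G$, and let $L^{\rm eval}(\phi)=\frac12\|\phi+u_*\|^2$. Since $\nabla F=(\nabla G)^{-1}$, this problem is standard and has the required derivative bounds.

The minimizer $\phi^*$ at $(\beta,\omega)$ satisfies $\phi^*=\nabla G(z)$, where $z=\omega-\beta(\phi^*+u_*)$. Put $x=\langle u_*,z\rangle$. Then
$$\nabla G(z)=\rho z+\rho'u_*+c\,\chi(\|z\|^2)\,Ub(x)$$
for scalars $\rho,\rho'$, and $\rho\in[0,1]$ when $c$ is small. Solving for $\phi^*$ gives
$$\phi^*\in\alpha\,Uv(x)+\operatorname{span}(u_*,\omega),\qquad\alpha=\frac{c\,\chi(\|z\|^2)\,e^{-x/2}}{1+\beta\rho}.$$
The factor $\alpha$ is bounded, and it vanishes unless $|x|\le1$. An orthogonal map fixing $u_*$ and $\omega$ rotates the minimizer together with $U$. So the isotropic learner satisfies Lemma 2 with $a=\alpha v(x)$.

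At $\omega=0$ we have $\phi^*_0=cUb(0)$. Modulo $u_*$, the meta-gradient is
$$\nabla^2G(0)(\phi^*_0+u_*)\equiv cU\big(\tfrac12b(0)+b'(0)\big)=cUv'(0).$$
Section S3.1 applies with $B=I$, and the signed arguments of Section S3.2 follow unchanged. ∎

**Part (c).** Use (S4) with $m=4$ and the given $\gamma$. Write $e=\phi-\phi^*_\beta$. Then
$$g=e+Ub,\qquad b=\frac{\Gamma U^\top e}{2+\beta},\qquad\|b\|\le\gamma\|e\|\le\|g\|.$$
Expanding (4) gives
$$\mathbb E\|\phi^+-\phi^*_\beta\|^2=q^2\|e\|^2+(1-q^2)\|e-g\|^2,$$
which proves the contraction claim.

Lemma 2 applies with $a_i=a(\beta_i)-b_i$. Call its matrix $\widetilde Q$, and let $Q$ be the matrix with the same weights and the vectors $a(\beta_i)$. With $\Lambda=1+T\log(1/q)$,
$$\sum_iw_i\|b_i\|^2\le T(q^{-2}-1)\lesssim\Lambda.$$
The inequality $(a\pm b)(a\pm b)^\top\preceq2aa^\top+2bb^\top$ now gives $Q\preceq C\Lambda\widetilde Q$ and $\widetilde Q\preceq C\Lambda Q$.

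The first two bounds in (S3) become $\|\widehat\nabla-\nabla_\omega\|\gtrsim\varepsilon/\sqrt\Lambda$ and $\det H\lesssim\Lambda^4q^{-2T}$. The bounds $\det H\gtrsim\varepsilon^{-6}$ for positive rules and $\det H\gtrsim\varepsilon^{-5}$ for signed rules still hold. The total loss is at most $\Lambda^{1/2+4/5}\le\Lambda^2$. ∎

## S4 Proof of technical lemmas

**Proof of Lemma 1.** Run phase $j$ for
$$T_j=\left\lfloor\frac{\log(\delta_*/r^{j-1})}{\log q}\right\rfloor\ge0$$
calls. Multiplying the inequalities $q^{T_j}\ge\delta_*/r^{j-1}$ gives the bound on $T'$.

Suppose that the earlier outcomes have error $O(\delta_*)$. Extrapolating the exact minimizers would have error $O(r^{j-1})$, and the extrapolation weights are bounded. Phase $j$ therefore starts at distance $O(r^{j-1}+\delta_*)=O(r^{j-1})$ from its target. Since $q\ge1/2$, we have $q^{T_j}\le2\delta_*/r^{j-1}$. By (2), the phase ends with error $O(\delta_*)$. ∎

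**Proof of Lemma 2.** Fix the random seed of the rule. List the vectors $\omega,\phi,\phi^+$ of each call in order, followed by $\widehat\nabla$. This makes $3T+1$ vectors.

At any stage, let $S$ be the span of $u_*$ and the vectors listed so far. Let the history consist of those vectors $y$ and their products $U^\top y$. Let $V$ be the projection of $U$ onto $S^\perp$, and put $\Sigma=V^\top V$. Then $\operatorname{dist}(Ub,S)^2=b^\top\Sigma b$.

*Invariance.* Given the history, the law of $U$ is invariant under the orthogonal maps that fix $S$ pointwise. This holds initially. Suppose it holds before $y$ is listed. The joint conditional law of $(U,y)$ is then invariant too. For a learner output, this follows from the second hypothesis, since $\omega,\phi\in S$. A vector chosen by the rule is already determined by the history, and for it we restrict to the maps that also fix $y$. In both cases, conditioning on $y$ leaves a law invariant under the maps that fix $S$ and $y$. Those maps preserve $U^\top y$, so conditioning on this product keeps the invariance.

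*A good event.* Put $\eta=1/(6T+2)$.

- When the rule chooses $y\notin S$, let $\hat y$ be the unit direction of its projection onto $S^\perp$. Require the projection of $\hat y$ onto the column space of $V$ to have norm at most $\eta$. By invariance, its expected squared norm is at most $m/\dim S^\perp$.
- When the learner draws $\xi$, let $W$ be the sum of $S$ and the column space of $U$. Require the projection of $\xi$ onto $W$ to have norm at most $\eta$. Its expected squared norm is at most $\dim W/(d-1)$.

By Markov's inequality, the probability that some requirement fails is at most
$$\frac{(3T+1)(3T+m+2)}{\eta^2(d-3T-2)}\le\frac12.$$
We now work on the event that all requirements hold.

*Induction.* We maintain $\Sigma\succeq\mu Q^{-1}$, starting from $\Sigma=Q=I$ and $\mu=1$. Each listed vector multiplies $\mu$ by $1-\eta$.

A vector chosen by the rule either leaves $\Sigma$ unchanged or replaces it by $\Sigma-V^\top\hat y\hat y^\top V\succeq(1-\eta)\Sigma$. We keep $Q$ unchanged. A learner output with $p=1$ or $g=0$ already lies in $S$, and we give it weight zero.

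For any other output, put $\sigma=p\|g\|/\sqrt{1-p^2}$ and $w=\mu/\sigma^2$. This weight satisfies the stated bound. Modulo $S$, the output is a nonzero multiple of $Ua+\sigma\xi$. For $z\in W$ and real $s$, the good event gives
$$\|z-s\sigma\xi\|^2\ge(1-\eta)(\|z\|^2+s^2\sigma^2).$$
The new squared distance from $Ub$ to the span is therefore at least
$$(1-\eta)\,\mu\min_s\Big[(b-sa)^\top Q^{-1}(b-sa)+\frac{s^2}w\Big]=(1-\eta)\,\mu\;b^\top(Q+waa^\top)^{-1}b,$$
by the Sherman–Morrison formula. So the induction continues with $Q+waa^\top$.

Before this update, $g+Ua\in S$, which implies $a^\top\Sigma a\le\|g\|^2$. The update multiplies $\det Q$ by
$$1+w\,a^\top Q^{-1}a\le1+\frac{a^\top\Sigma a}{\sigma^2}\le p^{-2}\le q^{-2}.$$
At the end, $\det Q\le q^{-2T}$ and $\mu=(1-\eta)^{3T+1}\ge1/2$. The final span contains $u_*$ and $\widehat\nabla$, which completes the proof. ∎

**Proof of Lemma 3.** We use three classical facts about the monic orthogonal polynomials $\pi_j$ of a probability measure [15].

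- The zeros of $\pi_j$ are simple and lie in the convex hull of the support.
- They carry a quadrature rule with positive weights that is exact up to degree $2j-1$.
- They are the eigenvalues of multiplication by the variable, compressed to polynomials of degree less than $j$.

*Rescaling.* Put $r=1/(\varepsilon\sqrt{h_0})$. The choice $P(x)=x$ shows that $r\le1$. Normalize $\nu$ to a probability measure and use the variable $y=x/r$. The support now lies in $[-1/r,1/r]$, and the hypothesis becomes
$$|P'(0)|\le\|P\|\qquad(\deg P\le k).\tag{S5}$$
Let $\pi_j$ be the monic orthogonal polynomials in $y$, and put $s_j=\|\pi_j\|$. Then $s_0=1$ and $h_j=h_0r^{2j}s_j^2$. It suffices to prove that $\prod_{j<k}s_j\gtrsim1$ for nonnegative support, and that $\prod_{j<k}s_j\gtrsim r$ in general. Constants in this proof depend only on $k$.

*At most one zero is close to the origin.* For $2\le j\le k$, order the zeros $z_1,\dots,z_j$ of $\pi_j$ by increasing modulus. The polynomial
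$$P(y)=y\prod_{i\ge3}(1-y/z_i)$$
has degree $j-1$ and satisfies $P'(0)=1$. It vanishes at $z_3,\dots,z_j$, and its modulus at $z_1$ and $z_2$ is at most $2^{j-2}|z_2|$. Quadrature and (S5) give $1\le\|P\|\le2^{j-2}|z_2|$. Hence
$$|z_i|\gtrsim1\qquad(i\ge2).\tag{S6}$$

*Nonnegative support.* All zeros are then nonnegative. For $1\le j<k$,
$$s_j\ge|\pi_j'(0)|=\sum_i\prod_{l\ne i}z_l\ge\prod_{l\ge2}z_l\gtrsim1,$$
which proves this case.

*General support.* The terms of $\pi_j'(0)$ can now cancel, so we also use $\pi_j(0)$. Put $Z_0=1$. For $j\ge1$, let $Z_j$ be the maximum of 1 and the moduli of the zeros of $\pi_j$. Then $1\le Z_j\le1/r$.

For $1\le j<k$, write $\pi_j(y)=(y-z_1)D(y)$. We have
$$\pi_j(0)=-z_1D(0),\qquad\pi_j'(0)=D(0)-\pi_j(0)\sum_{i\ge2}1/z_i.$$
By (S6), followed by (S5) applied to $\pi_j$ and $y\pi_j$,
$$Z_j\lesssim\max(1,|z_1|)\,|D(0)|\lesssim|\pi_j'(0)|+|\pi_j(0)|\le s_j+\|y\pi_j\|.$$
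The resulting bound on $Z_j$ also holds for $j=0$.

The projection of $y\pi_j$ onto polynomials of degree at most $j$ is $y\pi_j-\pi_{j+1}$. The third classical fact therefore gives
$$\|y\pi_j\|\le s_{j+1}+Z_{j+1}s_j,\qquad\|y\pi_j\|\le Z_{j+2}s_j.$$
The second inequality shows that, for every $j<k$,
$$s_j\gtrsim Z_j/Z_{j+2}.\tag{S7}$$
The first shows that $Z_j\lesssim s_{j+1}+Z_{j+1}s_j$. So for each $j<k$, at least one of the following holds:

- (A) $s_j\gtrsim Z_j/Z_{j+1}$.
- (B) $s_{j+1}\gtrsim1$, and hence $s_js_{j+1}\gtrsim Z_j/Z_{j+2}$ by (S7).

Partition $\{0,\dots,k-1\}$ from the left. Take the block $\{j\}$ if (A) holds, and the block $\{j,j+1\}$ otherwise. If only $k-1$ remains, take it alone and use (S7). The bounds for the blocks telescope to
$$\prod_{j<k}s_j\gtrsim\frac{Z_0}{\max(Z_k,Z_{k+1})}\ge r.\qquad∎$$
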